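# On the confidentiality of controller states under partial access and partial model knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many stealthy attacks on control systems require knowledge of the controller's state. Consider a stable, stationary linear Gaussian loop with a minimal controller and nondegenerate noise. Umsonst and Sandberg proved that an attacker with the complete model and all measurements can estimate the controller's state perfectly if and only if no controller pole lies outside the unit circle. Under the same assumptions on the loop, we treat an attacker who reads arbitrary fixed linear combinations of sensor and actuator signals and accepts a fixed delay. We give a necessary and sufficient condition for perfect estimation. When it holds, we determine the optimal error covariance up to constant factors, and in the marginal case we show that it is asymptotic to $\Lambda/k$ with an explicit matrix $\Lambda$. An attacker who knows the controller but not the plant then attains the optimum up to a factor $1+O(\log^6k/k)$. If all sensors of a left-invertible plant are read, the controller model can be dropped instead. Finally, we determine how many channels an undelayed attack needs.

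## 1 Introduction

Networked control exposes the signals of a feedback loop to eavesdropping, and eavesdropping can prepare a disruptive attack. For example, to falsify measurements without alerting a residual-based detector, an attacker typically needs the internal state $x_c(k)$ of the controller.

Umsonst and Sandberg (2021) asked when this state can be obtained by listening. Their attacker knows the plant, the controller and the noise statistics, and reads every sensor and no actuator. Their main theorem shows that its error tends to zero if and only if the controller's system matrix satisfies $\rho(A_c)\le1$.

Their work leaves three questions open. It gives no rate when $\rho(A_c)=1$, which is the case for a PI controller, although their simulation shows very slow convergence there. They ask what happens when some sensors and some actuators are read, and how many are needed. They also ask what can be done with less model knowledge. This paper addresses all three.

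### 1.1 Contributions

All results hold under the assumptions that Umsonst and Sandberg make on the loop (Assumption 1 below).

First, we extend and sharpen their theorem. For any fixed linear tap and any fixed delay, perfect estimation is possible if and only if a rank condition holds and the zeros of the tapped controller lie in the closed unit disc (Corollary 1). Under the rank condition, an expression that does not involve the plant gives the optimal error covariance up to constant factors, at every horizon at least as long as the controller's order (Theorem 1). In the marginal case we find the exact asymptotics, for any Jordan structure (Theorem 2).

Second, we reduce the attacker's knowledge. Under the rank condition, the controller model alone suffices to match the fully informed Kalman filter with vanishing relative loss (Theorem 3). If all sensors of a left-invertible plant are read, the plant model and noise covariances alone suffice whenever $\rho(A_c)\le1$. The state is then recovered in observability coordinates (Theorem 4).

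Third, we count the channels that an undelayed attack needs. For a generic controller with $n_y$ inputs, any $n_y+1$ sensor and actuator signals suffice, and fewer than $n_y$ do not (Proposition 1). If linear combinations can be tapped, the minimum is $\operatorname{rank}B_c$ or $\operatorname{rank}B_c+1$, where $B_c$ is the controller's input matrix. A static output feedback problem decides which (Proposition 2).

### 1.2 Related work

The closest later work is Breukelman and Sandberg (2024). Their attacker reads the actuator signals, stable controller zeros take the place of stable poles, and a delayed unknown input observer works without a plant model. We allow mixed taps, include zeros on the unit circle, and compare the model-free error with the optimal one. Chong (2022) studies noise-free nonlinear loops. Kim (2026) gives finite-horizon rank tests for exact disclosure from selected channels, whereas we study the stochastic error as the horizon grows. Yuan and Mo (2015) identify a controller from measurements and a plant model by spectral factorization. Theorem 4 rests on the same identifiability idea, but tracks the state and needs no bound on the controller's order.

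Several of our tools are classical. The role of zeros is familiar from system inversion and strong detectability (Sain and Massey, 1969; Hautus, 1983) and from maximal filtering accuracy (Kwakernaak and Sivan, 1972). Theorem 2 uses the regression asymptotics of Grenander and Rosenblatt (1957). Its squared multiplicities have a known scalar counterpart in the prediction of moving averages with unit roots; see Burnol (2002). The estimator in Theorem 3 is generalized least squares with an estimated covariance, as in Amemiya (1973). The step that makes these tools applicable is Lemma 2, which turns the attack into a uniformly well-conditioned regression.

### 1.3 Notation

We write $\rho(A)$ for the spectral radius, $A^*$ for the conjugate transpose and $A^+$ for the pseudoinverse. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Matrix inequalities refer to the semidefinite order. Positive constants $c,c_1,c_2$, and those implied by $O(\cdot)$, may depend on the loop, the tap and the delay, but not on the horizon.

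## 2 Problem formulation

### 2.1 Plant and controller model

The plant and the controller are

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+w(k),& y(k)&=Cx(k)+v(k),\\
x_c(k+1)&=A_cx_c(k)+B_cy(k),& u(k)&=C_cx_c(k)+D_cy(k),
\end{aligned}
$$

where $x,x_c,y,u$ have dimensions $n_x,n_c,n_y,n_u$. We write $w=\Sigma_w^{1/2}e_1$ and $v=\Sigma_v^{1/2}e_2$, where $e=(e_1,e_2)$ is standard Gaussian white noise.

**Assumption 1.**

1. $\Sigma_v>0$, and $(A,\Sigma_w^{1/2})$ has no uncontrollable mode on the unit circle.
2. The controller is minimal and $n_c\ge1$.
3. The closed loop is stable and in steady state.

We may therefore regard all signals as stationary processes on $\mathbb Z$. The closed-loop transfer matrices from $e$ to $x_c$ and $y$ are denoted by $T_c$ and $T_y$, and likewise for other signals.

### 2.2 Attack model and goals

From time $0$ on, the attacker reads the *tap*

$$
s(k)=M_yy(k)+M_uu(k)=Hx_c(k)+Ny(k)\in\mathbb R^\ell ,
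$$

where $H=M_uC_c$ and $N=M_y+M_uD_c$. It knows $M_y$ and $M_u$. For a fixed delay $d\ge0$, it estimates $x_c(k)$ from $\mathbf s_k=(s(0),\dots,s(k+d-1))$. The setting of Umsonst and Sandberg is $s=y$ and $d=0$.

**Problem 1.** Find unbiased estimates of $x_c(k)$ from $\mathbf s_k$ whose error covariance tends to zero.

In Sections 3.1 and 3.2 the attacker knows the complete model. The conditional mean is then optimal, so Problem 1 is solvable if and only if

$$
\Sigma_c(k):=\operatorname{Cov}\big(x_c(k)\mid\mathbf s_k\big)\to0 .
$$

**Definition 1.** A *trajectory* is a pair of sequences with $\xi(j+1)=A_c\xi(j)+B_c\eta(j)$. It is *silent* at time $j$ if $H\xi(j)+N\eta(j)=0$. The tap satisfies $(I_d)$ if every trajectory that starts at $\xi(0)=0$ and is silent at times $0,\dots,d$ has $\xi(1)=0$.

This is a rank condition on the controller and the tap. For $d=0$ it reads $\ker N\subseteq\ker B_c$.

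## 3 Estimating the controller's state

We first express $\Sigma_c(k)$ through silent trajectories and determine its behaviour. We then remove the attacker's knowledge of the plant and, separately, of the controller.

### 3.1 Optimal attack strategy

Directions of $y$ in $\ker B_c\cap\ker N$ enter neither the controller's state equation nor the tap. Let $Y$ have $\nu$ orthonormal rows spanning the orthogonal complement of this subspace. Put $\bar B=B_cY^T$ and $\bar N=NY^T$. Then $B_c=\bar BY$, $N=\bar NY$, $\ker\bar B\cap\ker\bar N=\{0\}$, and $(A_c,\bar B)$ is controllable.

Let $\mathcal V$ be the space of initial states of trajectories that are silent at all times $j\ge0$. Let $V$ have orthonormal columns spanning $\mathcal V$.

**Lemma 1.** *Under $(I_d)$ there are unique matrices $Z$ and $G$ with*

$$
VZ=A_cV+\bar BG,\qquad HV+\bar NG=0. \tag{1}
$$

*If $k\ge n_c$ and a trajectory is silent at times $0,\dots,k+d-1$, then for some $\theta$,*

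$$
\xi(j)=VZ^j\theta\quad(0\le j\le k),\qquad Y\eta(j)=GZ^j\theta\quad(0\le j<k).
$$

*Proof.* For each column of $V$, choose a trajectory that starts there and is always silent. Its next state lies in $\mathcal V$. This gives a solution of (1), and $(VZ^j\theta,Y^TGZ^j\theta)$ is then always silent.

Let $\mathcal V_j$ be the space of initial states that can be kept silent for $j$ steps. These spaces decrease and $\mathcal V_j$ determines $\mathcal V_{j+1}$. They are therefore constant from $j=n_c$ on, and $\mathcal V_{n_c}=\mathcal V$. So the given trajectory has $\xi(0)=V\theta$ for some $\theta$.

Subtract the always silent trajectory with this initial state. If the difference has $\xi(j)=0$ for some $j<k$, then $(I_d)$ gives $\xi(j+1)=0$. Hence $Y\eta(j)\in\ker\bar B\cap\ker\bar N=\{0\}$. Induction proves the formulas, and uniqueness follows from them. ∎

The eigenvalues of $Z$ are the invariant zeros of $(A_c,\bar B,H,\bar N)$. We set $\rho(Z)=0$ if $\mathcal V=\{0\}$. For $s=y$, condition $(I_0)$ holds and we can take $V=I$ and $Z=A_c$.

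Choose $K$ such that $A_0=A_c+\bar BK$ is nilpotent, and define $p=Yy-Kx_c$. Then

$$
x_c(j)=\sum_{i=1}^{n_c}A_0^{i-1}\bar Bp(j-i),\qquad s(j)=(H+\bar NK)x_c(j)+\bar Np(j). \tag{2}
$$

The autocovariances $\Gamma(l)=\mathbb E\,p(l)p(0)^T$ decay exponentially. The spectral density of $p$ is $\Psi(\lambda)=\sum_l\Gamma(l)\lambda^{-l}=T_p(\lambda)T_p(\lambda)^*$. Unlike the spectral density of $y$, it cannot be singular.

**Lemma 2.** *There are $\psi_1,\psi_2>0$ such that $\psi_1I\le\Psi(\lambda)\le\psi_2I$ for all $|\lambda|=1$.*

*Proof.* By continuity it suffices to show that $T_p(\lambda)$ is onto. Given $a\in\mathbb C^\nu$, put $\xi=(\lambda I-A_0)^{-1}\bar Ba$ and $\eta=Y^T(a+K\xi)$. Then $\lambda\xi=A_c\xi+B_c\eta$.

By Assumption 1, $[\lambda I-A,\ \Sigma_w^{1/2}]$ has full row rank. Hence there are vectors $\chi$ and $e_1$ with

$$
\lambda\chi=A\chi+B(C_c\xi+D_c\eta)+\Sigma_w^{1/2}e_1 .
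$$

Put $e_2=\Sigma_v^{-1/2}(\eta-C\chi)$. Then $(\chi,\xi)$ solves the closed-loop equations at frequency $\lambda$ with input $e=(e_1,e_2)$. The solution is unique because the loop is stable. Thus $T_p(\lambda)e=Y\eta-K\xi=a$. ∎

Let $\mathbf p=(p(-n_c),\dots,p(k+d-1))$, which has $n=k+d+n_c$ blocks. Its covariance $R$ is block Toeplitz, and $\psi_1I\le R\le\psi_2I$ by Lemma 2. By (2),

$$
\mathbf s_k=S\mathbf p,\qquad x_c(k)=X\mathbf p,
$$

where $S$ and $X$ depend only on $k$, $d$, the controller and the tap. Let $U$ have orthonormal columns spanning $\ker S$, and define

$$
\mathcal L(\Omega)=(U^T\Omega^{-1}U)^{-1}U^T\Omega^{-1}\qquad(\Omega>0).
$$

Since $\mathcal L(\Omega)U=I$, the vector $\hat{\mathbf p}=(I-U\mathcal L(R))\mathbf p$ is a function of $S\mathbf p$. The vector $\mathcal L(R)\mathbf p$ is uncorrelated with $S\mathbf p$, and hence independent of it. Therefore $\hat{\mathbf p}=\mathbb E[\mathbf p\mid\mathbf s_k]$, and

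$$
\Sigma_c(k)=XU(U^*R^{-1}U)^{-1}U^*X^T, \tag{3}
$$

$$
\psi_1XUU^TX^T\le\Sigma_c(k)\le\psi_2XUU^TX^T. \tag{4}
$$

Formula (3) is unchanged if $U$ is replaced by any real or complex basis of $\ker S$.

It remains to describe $\ker S$. Substituting any sequence $\delta$ for $p$ in (2) defines states $\xi(j)$. With $\eta=Y^T(\delta+K\xi)$ they form a trajectory, and $\delta\in\ker S$ means that this trajectory is silent at times $0,\dots,k+d-1$.

Call $(\delta(-n_c),\dots,\delta(-1))$ the *head* of $\delta$. The map $\mathcal C$ from the head to $\xi(0)$ is onto, by controllability. Put $\bar G=G-KV$. Under $(I_d)$ and for $k\ge n_c$, Lemma 1 gives

$$
\ker S=\mathcal H\oplus\mathcal T, \tag{5}
$$

where the two summands are as follows.

- An element of $\mathcal H$ has a head $h$ with $\mathcal Ch=V\theta$ for some parameter $\theta$, and $\delta(j)=\bar GZ^j\theta$ for $j\ge0$. It satisfies $X\delta=VZ^k\theta$.
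- $\mathcal T$ consists of the elements of $\ker S$ supported on the last $d$ blocks. It is a shift of a fixed space, and $X$ vanishes on it.

In particular, $\dim\ker S\le\nu(n_c+d)$ for every such $k$.

### 3.2 Convergence of the optimal error

**Theorem 1.** *If $(I_d)$ fails, then $\inf_{k\ge1}\|\Sigma_c(k)\|>0$. If $(I_d)$ holds, then for all $k\ge n_c$,*

$$
c_1\Pi_k\le\Sigma_c(k)\le c_2\Pi_k,
$$

*where*

$$
\Pi_k=VZ^kW_k^{-1}(VZ^k)^T,\qquad W_k=\sum_{j=0}^k(Z^j)^TZ^j .
$$

*Proof.* Suppose a trajectory violates $(I_d)$. Shift it to start at time $k-1$, extend it by zero to earlier times, and put $\delta=Y\eta-K\xi$. Then $\delta\in\ker S$, and neither $|\delta|$ nor the nonzero vector $X\delta$ depends on $k$. The first claim follows from (4).

Now assume $(I_d)$. For every real vector $a$,

$$
\begin{aligned}
a^TXUU^TX^Ta&=\max\{(a^TX\delta)^2:\ \delta\in\ker S,\ |\delta|\le1\},\\
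a^T\Pi_ka&=\max\{(a^TVZ^k\theta)^2:\ \theta^TW_k\theta\le1\}.
\end{aligned}
$$

If $\delta\in\ker S$ has parameter $\theta$, then $\theta^TW_k\theta=\sum_{j=0}^k|\xi(j)|^2\le c|\delta|^2$, because (2) is a fixed finite convolution. Conversely, given $\theta$, the element of $\mathcal H$ with head $\mathcal C^+V\theta$ has $|\delta|^2\le c\,\theta^TW_k\theta$. In both cases $X\delta=VZ^k\theta$. The two maxima are thus comparable, and (4) completes the proof. ∎

We next resolve the marginal case. For an eigenvalue $\lambda$ of $Z$ with $|\lambda|=1$, put

$$
Q_\lambda=\bar G^T\Psi(\lambda)^{-1}\bar G,\qquad \mathcal E_{\lambda,i}=\ker(Z-\lambda I)\cap\operatorname{im}(Z-\lambda I)^i\quad(i\ge0).
$$

Let the columns of $E_{\lambda,i}$ be a basis of $\mathcal E_{\lambda,i}$.

**Theorem 2.** *If $(I_d)$ holds and $\rho(Z)=1$, then $k\Sigma_c(k)\to\Lambda\ne0$, where*

$$
\Lambda=\sum_{|\lambda|=1}\ \sum_{i\ge0}(2i+1)\,VE_{\lambda,i}\big(E_{\lambda,i}^*Q_\lambda E_{\lambda,i}\big)^{-1}E_{\lambda,i}^*V^T .
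$$

*The sums run over the nonzero spaces $\mathcal E_{\lambda,i}$.*

*Proof.* By (1), $VZ=A_0V+\bar B\bar G$. If $Z\theta=\lambda\theta$ with $|\lambda|=1$ and $\bar G\theta=0$, then $A_0V\theta=\lambda V\theta$, and nilpotency gives $\theta=0$. Hence $Q_\lambda$ is positive definite on $\mathcal E_{\lambda,0}$.

*Step 1: a basis of $\ker S$.* Index the Jordan blocks of $Z$ on the unit circle by $b$, with eigenvalues $\lambda_b$ and sizes $m_b$. Choose chains with $(\lambda_b^{-1}Z-I)\theta_{b,i}=\theta_{b,i-1}$ for $0\le i<m_b$, where $\theta_{b,-1}=0$. The binomial formula gives, uniformly for $0\le j\le k+d$,

$$
i!\,k^{-i}Z^j\theta_{b,i}=\lambda_b^j\,g_{b,i}(j/k)+O(1/k),\qquad g_{b,i}(t)=t^i\theta_{b,0}.
$$

Let $\delta_{b,i}\in\mathcal H$ have parameter $\theta=i!\,k^{-i-1/2}\theta_{b,i}$ and head $\mathcal C^+V\theta$. Define $a_{b,i}(j)=k^{-1/2}\lambda_b^j\bar Gg_{b,i}(j/k)$ on the whole window. Then

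$$
|\delta_{b,i}-a_{b,i}|=O(k^{-1/2}),\qquad \sqrt k\,X\delta_{b,i}=\lambda_b^kVg_{b,i}(1)+O(1/k). \tag{6}
$$

We call these vectors *slow*. By (5), we can complete them to a basis with two kinds of *fast* vectors. The first kind extends a fixed basis of the heads whose parameter lies in the stable subspace of $Z$. The second is a shifted fixed basis of $\mathcal T$.

Each fast vector $f$ has bounded $\ell^1$ norm and satisfies $\sqrt k\,Xf\to0$. The Gram matrix of the fast vectors is bounded and uniformly positive definite. Indeed, the head of a linear combination controls its coefficients of the first kind, and the last $d$ blocks then control the others.

*Step 2: the Gram matrix for $R^{-1}$.* Let $a(j)=k^{-1/2}\lambda^jg(j/k)$, where $|\lambda|=1$ and $g$ is a fixed vector polynomial. Then

$$
(Ra)(j)=k^{-1/2}\lambda^j\sum_l\Gamma(l)\lambda^{-l}g\big((j-l)/k\big),
$$

where $j-l$ ranges over the window. Replacing $g((j-l)/k)$ by $g(j/k)$ changes each block by $O(k^{-3/2})$. Extending the sum to all $l$ changes it by $k^{-1/2}$ times a quantity that decays exponentially with the distance from $j$ to the ends of the window.

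Thus $|Ra-\Psi(\lambda)a|=O(k^{-1/2})$, where $\Psi(\lambda)$ acts blockwise. Apply this with $\Psi(\lambda)^{-1}g$ in place of $g$ and multiply by $R^{-1}$. Together with (6), this gives

$$
\big|R^{-1}\delta_{b,i}-\Psi(\lambda_b)^{-1}a_{b,i}\big|=O(k^{-1/2}).
$$

The blocks of $a_{b,i}$ are $O(k^{-1/2})$, so $f^*R^{-1}\delta_{b,i}\to0$ for every fast vector $f$. For two slow vectors,

$$
\delta_{b,i}^*R^{-1}\delta_{b',i'}=\frac1k\sum_{j=0}^{k-1}(\bar\lambda_b\lambda_{b'})^j\,g_{b,i}(j/k)^*Q_{\lambda_{b'}}g_{b',i'}(j/k)+o(1).
$$

If $\lambda_b\ne\lambda_{b'}$, this tends to zero by summation by parts. If both equal $\lambda$, it tends to

$$
\langle g_{b,i},g_{b',i'}\rangle_\lambda:=\int_0^1g_{b,i}(t)^*Q_\lambda g_{b',i'}(t)\,dt .
$$

For each $\lambda$ these limits form a positive definite matrix, since the corresponding $g_{b,i}$ are linearly independent.

*Step 3: the limit.* Insert this basis into (3). The Gram matrix is asymptotically block diagonal with bounded inverse. The fast block contributes $o(1/k)$, and the phases $\lambda^k$ in (6) cancel within each remaining block. Hence

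$$
k\Sigma_c(k)\to\sum_\lambda\sum_gVg(1)g(1)^*V^T ,
$$

where $g$ runs through any $\langle\cdot,\cdot\rangle_\lambda$-orthonormal basis of

$$
\operatorname{span}\{g_{b,i}:\lambda_b=\lambda\}=\sum_it^i\,\mathcal E_{\lambda,i}.
$$

The spaces $\mathcal E_{\lambda,i}$ decrease with $i$. This space is therefore the orthogonal sum of the spaces $P_i(t)\mathcal E_{\lambda,i}$, where $P_i$ is the orthonormal Legendre polynomial of degree $i$ on $[0,1]$. Since $P_i(1)^2=2i+1$, the limit is $\Lambda$. ∎

**Remark 1.** For $\theta\in\mathcal E_{\lambda,0}$, the form $Q_\lambda$ is the least noise power that sustains the silent oscillation $\lambda^jV\theta$:

$$
\theta^*Q_\lambda\theta=\min\{|e|^2:\ T_c(\lambda)e=V\theta,\ T_s(\lambda)e=0\}. \tag{7}
$$

Indeed, the left side is the minimum of $|e|^2$ subject to $T_p(\lambda)e=\bar G\theta$. By (1) and (2), this constraint implies those in (7). Conversely, those constraints place $YT_y(\lambda)e-G\theta$ in $\ker\bar B\cap\ker\bar N=\{0\}$.

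So $\Lambda$ does not depend on $K$, and further delay does not reduce it. If $\lambda$ has a single Jordan block, of size $m$ and with eigenvector $\theta$, its contribution is $m^2V\theta\theta^*V^T/(\theta^*Q_\lambda\theta)$.

**Corollary 1.** *Problem 1 is solvable if and only if $(I_d)$ holds and $\rho(Z)\le1$. Under $(I_d)$:*

1. *If $\rho(Z)=0$, then $\Sigma_c(k)=0$ for $k\ge n_c$.*
2. *If $0<\rho(Z)<1$, then $c_1\|Z^k\|^2\le\|\Sigma_c(k)\|\le c_2\|Z^k\|^2$ for $k\ge n_c$.*
3. *If $\rho(Z)=1$, then $\Sigma_c(k)=\Lambda/k+o(1/k)$.*
4. *If $\rho(Z)>1$, then $\|\Sigma_c(k)\|\ge c_1(1-\rho(Z)^{-2})$ for $k\ge n_c$.*

*Proof.* If $\rho(Z)<1$, then $I\le W_k\le cI$, so Theorem 1 gives the first two cases. The third is Theorem 2. For the fourth, let $\theta$ be an eigenvector for an eigenvalue of largest modulus. Then $\|\Pi_k\|\ge|Z^k\theta|^2/(\theta^*W_k\theta)\ge1-\rho(Z)^{-2}$. ∎

For $s=y$ and $d=0$, this recovers the criterion $\rho(A_c)\le1$ of Umsonst and Sandberg and supplies the missing rate.

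### 3.3 Breaking confidentiality without the plant model

Now let the attacker know only the controller and the tap. It can still compute $S$, $X$, $U$ and

$$
\tilde{\mathbf p}=S^+\mathbf s_k=(I-UU^T)\mathbf p .
$$

For any $\Omega>0$ it can therefore form the estimate

$$
\hat x_c(k)=X(I-U\mathcal L(\Omega))\tilde{\mathbf p},\qquad\text{with error}\quad XU\mathcal L(\Omega)\mathbf p. \tag{8}
$$

The choice $\Omega=I$ gives $\hat x_c(k)=XS^+\mathbf s_k$.

A better choice is learned from the data. Let $\hat\Gamma(l)=n^{-1}\sum_j\tilde p(j+l)\tilde p(j)^T$ for $|l|\le\log^2k$, where both indices range over the window, and let $\hat\Gamma(l)=0$ otherwise. Let $\hat R$ be the corresponding block Toeplitz matrix. If $\hat R$ has an eigenvalue outside $[1/k,k]$, replace it by $I$.

**Theorem 3.** *Assume $(I_d)$ and let $k\ge\max(n_c,2)$. The estimate (8) is unbiased for $\Omega=I$ and for $\Omega=\hat R$. For $\Omega=I$ its error covariance is at most $(\psi_2/\psi_1)\Sigma_c(k)$. For $\Omega=\hat R$ its error covariance $\hat\Sigma_c(k)$ satisfies*

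$$
\Sigma_c(k)\le\hat\Sigma_c(k)\le\Big(1+c\,\frac{\log^6k}{k}\Big)\Sigma_c(k).
$$

*Proof.* Both estimates are odd functions of the data, so they are unbiased. For $\Omega=I$ the error covariance is at most $\psi_2XUU^TX^T$, and (4) applies.

For $\Omega=\hat R$, the error is $XU\mathcal L(R)\mathbf p+XU\Delta$ with $\Delta=\mathcal L(\hat R)\hat{\mathbf p}$. The first term has mean zero and is independent of the data. The second is a function of the data. By (4),

$$
\Sigma_c(k)\le\hat\Sigma_c(k)\le\big(1+\psi_1^{-1}\mathbb E|\Delta|^2\big)\Sigma_c(k).
$$

We always have $|\Delta|\le k^2|\hat{\mathbf p}|$, so it suffices to bound $\mathbb E|\Delta|^2$ for large $k$.

*Step 1: the autocovariances.* For $|l|\le\log^2k$, each entry of $\hat\Gamma(l)$ equals

$$
n^{-1}\mathbf p^T(I-UU^T)J(I-UU^T)\mathbf p
$$

for a deterministic matrix $J$ with $\|J\|\le1$. The rank of $U$ is bounded by (5), and $|l|\,\|\Gamma(l)\|$ is bounded. The mean of this entry therefore differs from the corresponding entry of $\Gamma(l)$ by $O(1/k)$.

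For a standard Gaussian vector $g$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$
\Pr\big(|g^TQg-\operatorname{tr}Q|>t\big)\le2\exp\Big(-c\min\big\{t^2/\|Q\|_F^2,\ t/\|Q\|\big\}\Big). \tag{9}
$$

In our case $\|Q\|$ and $\|Q\|_F^2$ are $O(1/k)$. Hence there is an event $\mathcal A$ with $\Pr(\mathcal A^c)\le e^{-c\log^2k}$ on which all these entries have error at most $2k^{-1/2}\log k$.

Before any replacement, we can write $\hat R-R=\sum_\alpha r_\alpha J_\alpha$, where $\alpha$ indexes lags and entries. The $r_\alpha$ are random scalars, and the $J_\alpha$ are deterministic with $\|J_\alpha\|\le1$. On $\mathcal A$ we have $|r_\alpha|\le\beta_\alpha$ for deterministic numbers with

$$
\beta:=\sum_\alpha\beta_\alpha=O(k^{-1/2}\log^3k).
$$

The lags beyond $\log^2k$ are covered by the exponential decay of $\Gamma$. For large $k$ we have $\beta\le\psi_1/2$, so no replacement occurs on $\mathcal A$.

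*Step 2: the perturbation.* Since $U^TR^{-1}\hat{\mathbf p}=0$, on $\mathcal A$ we have

$$
|\Delta|\le2\psi_2\,\big|U^T(\hat R^{-1}-R^{-1})\hat{\mathbf p}\big|.
$$

Expanding $\hat R^{-1}$ in a Neumann series gives

$$
|\Delta|\,1_{\mathcal A}\le2\psi_2\sum_{q\ge1}\ \sum_{\alpha_1,\dots,\alpha_q}\beta_{\alpha_1}\cdots\beta_{\alpha_q}\,\big|U^TR^{-1}J_{\alpha_1}R^{-1}\cdots J_{\alpha_q}R^{-1}\hat{\mathbf p}\big| .
$$

All matrices on the right are deterministic, $U$ has bounded rank, and $\operatorname{Cov}\hat{\mathbf p}\le\psi_2I$. The last factor therefore has $L^2$ norm at most $c\psi_1^{-q}$. Minkowski's inequality gives $\mathbb E[|\Delta|^21_{\mathcal A}]=O(\beta^2)$. Finally,

$$
\mathbb E[|\Delta|^21_{\mathcal A^c}]\le k^4\big(\mathbb E|\hat{\mathbf p}|^4\big)^{1/2}\Pr(\mathcal A^c)^{1/2}=o(1/k).\qquad∎
$$

The bound is relative, so it holds in all four cases of Corollary 1, including the one in which $\Sigma_c(k)$ is exponentially small.

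### 3.4 Breaking confidentiality without the controller model

Let $s=y$ and $d=0$, and let the attacker know only $(A,B,C,\Sigma_w,\Sigma_v)$. The coordinates of $x_c$ do not affect the data, so the targets are now

$$
o_i(k)=C_cA_c^ix_c(k),\qquad i\ge0 .
$$

By minimality, $o_0(k),\dots,o_{n_c-1}(k)$ determine $x_c(k)$.

Call a controller *admissible* if Assumption 1 holds and $\rho(A_c)\le1$. By Corollary 1, the latter restriction is necessary. The plant is *left-invertible* if $\mathcal P(\zeta)=C(\zeta I-A)^{-1}B$ has normal rank $n_u$.

**Theorem 4.** *Suppose the plant has an admissible controller. The following are equivalent.*

1. *The plant is left-invertible.*
2. *There are unbiased estimates $\hat o_i(k)$, computed only from $(A,B,C,\Sigma_w,\Sigma_v)$ and $y(0),\dots,y(k-1)$, such that $\mathbb E|o_i(k)-\hat o_i(k)|^2\to0$ for every $i$ and every admissible controller.*

*Proof.* Assume first that the plant is left-invertible.

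*Step 1: a criterion that involves only $y$.* Closed-loop stability makes $(C,A)$ detectable. By Assumption 1, the plant then has a stabilizing steady-state Kalman gain $L$, and its innovation $\varepsilon$ is white (Anderson and Moore, 1979; de Souza et al., 1986). We have $\varepsilon=\mathcal Dy-\mathcal Nu$ with the stable filters

$$
\mathcal D=I-C(\zeta I-A+LC)^{-1}L,\qquad \mathcal N=C(\zeta I-A+LC)^{-1}B=\mathcal D\mathcal P .
$$

The filter state and $x_c$ obey the stable closed-loop recursion driven by $\varepsilon$. Thus $y$ and $u$ are causal filters of $\varepsilon$.

For a filter $(\kappa y)(j)=\sum_{l=0}^m\kappa_ly(j-l)$, whose coefficients we regard as a vector $\kappa$, define

$$
F_m(\kappa)=\mathbb E|\mathcal Dy-\mathcal N\kappa y|^2+m^{-1/2}\,\mathbb E|\kappa y|^2+e^{-m}|\kappa|^2 .
$$

Since $\mathcal N$ is strictly causal, the first term equals $\mathbb E|\varepsilon|^2+\mathbb E|\mathcal N(u-\kappa y)|^2$. Let $\kappa^m$ minimize $F_m$. Comparison with $\kappa=0$ gives $|\kappa^m|=O(e^{m/2})$.

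*Step 2: $\kappa^my\to u$ in mean square.* Take $S$ and $X$ at horizon $m$, and define $\kappa^\circ$ by

$$
(\kappa^\circ y)(m)=D_cy(m)+C_cXS^+\mathbf s_m .
$$

Theorem 3 and Corollary 1 give $\mathbb E|u-\kappa^\circ y|^2=O(1/m)$. A right inverse of $S$ is obtained by taking a zero head and running the controller from the zero state. Its norm is polynomially bounded in $m$ because $\rho(A_c)\le1$. So are $\|S^+\|$ and $|\kappa^\circ|$.

The inequality $F_m(\kappa^m)\le F_m(\kappa^\circ)$ now yields

$$
\mathbb E|\mathcal N(u-\kappa^my)|^2\to0,\qquad \limsup_m\mathbb E|\kappa^my|^2\le\mathbb E|u|^2 .
$$

Identify each signal with its transfer matrix from the normalized innovation, which is an element of $L^2$ on the unit circle. Multiplication by $\mathcal N$ is bounded, and it is injective by left-invertibility. Every weak limit point of $\kappa^my$ therefore equals $u$. The bound on the norms makes the convergence strong.

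*Step 3: the targets.* Let $h_0=D_c$ and $h_l=C_cA_c^{l-1}B_c$ for $l\ge1$. For $m>i$,

$$
(u-\kappa^my)(k+i)=\Big[o_i(k)-\sum_{l>i}\kappa^m_ly(k+i-l)\Big]+\sum_{l\le i}(h_l-\kappa_l^m)\,y(k+i-l).
$$

The bracket depends only on the noise before time $k$. Given that noise, $(y(k),\dots,y(k+i))$ has a fixed nonsingular covariance, because $\Sigma_v>0$. Step 2 thus forces $\kappa^m_l\to h_l$ for $l\le i$. Consequently the mean square of the bracket, which does not depend on $k$, tends to zero as $m\to\infty$.

*Step 4: learning $\kappa^m$.* For large $k$, put $m=\lfloor\frac14\log k\rfloor$. Pad the record $y(0),\dots,y(k-1)$ with zeros, and replace each expectation in $F_m$ by $k^{-1}\sum_{j\in\mathbb Z}$ evaluated on this record. Let $\hat\kappa$ be the resulting minimizer. The two normal equations have the form

$$
(\mathcal G+e^{-m}I)\kappa^m=b,\qquad(\hat{\mathcal G}+e^{-m}I)\hat\kappa=\hat b,\qquad\hat{\mathcal G}\ge0 .
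$$

Every entry of $\hat{\mathcal G}$ and $\hat b$ equals $k^{-1}\sum_{j,j'}y(j)^Tt(j-j')y(j')$ for a kernel $t$ with uniformly bounded $\ell^1$ norm. Its bias is $O(1/k)$, since the autocovariances of $y$ decay exponentially. By (9), its error is $O(k^{-1/2})$ in $L^4$. Now

$$
\hat\kappa-\kappa^m=(\hat{\mathcal G}+e^{-m}I)^{-1}\big[\hat b-b-(\hat{\mathcal G}-\mathcal G)\kappa^m\big],
$$

so the $L^4$ norm of this difference is $O(m^ce^{3m/2}k^{-1/2})=O(m^ck^{-1/8})$.

Set $\hat o_i(k)=\sum_{l>i}\hat\kappa_ly(k+i-l)$. This estimate is odd in the data and hence unbiased. By Step 3 and the Cauchy–Schwarz inequality, its mean square error tends to zero.

*Converse.* If the plant is not left-invertible, there is a nonzero, strictly causal filter $\mathcal F$ with finite impulse response and $\mathcal P\mathcal F=0$. Let $\mathcal K$ be the transfer matrix of an admissible controller, and scale $\mathcal F$ so that $\mathcal K+\mathcal F$ is not static. The closed-loop characteristic polynomial is

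$$
\det(\zeta I-A)\det(\zeta I-A_c)\det(I-\mathcal P\mathcal K).
$$

Passing to a minimal realization of $\mathcal K+\mathcal F$ leaves the last factor unchanged and can add controller poles only at zero. This controller is therefore admissible too. It produces the same $y$, while $o_0$ changes by $\mathcal Fy$, which has constant positive mean square. No estimate can converge to both targets. ∎

## 4 Defence mechanisms

By Theorem 3, keeping the plant model secret does not prevent perfect estimation. We now examine the protection offered by securing channels and by an unstable controller. Throughout this section, $d=0$.

### 4.1 Protecting individual channels

Suppose the attacker reads $i$ sensors and $j$ actuators. Let $B_2$ consist of the columns of $B_c$ for the unread sensors, and let $C_2$ consist of the rows of $C_c$ for the read actuators. Let $D_2$ be the corresponding $j\times(n_y-i)$ block of $D_c$.

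**Proposition 1.** *For all $(A_c,B_c,C_c,D_c)$ outside a proper algebraic subset, the following holds for every such selection and every plant satisfying Assumption 1.*

1. *If $i+j<n_y$, Problem 1 is not solvable.*
2. *If $i+j=n_y$, it is solvable if and only if $\rho(A_c-B_2D_2^{-1}C_2)\le1$. The second term is absent when $j=0$.*
3. *If $i+j>n_y$, then $\Sigma_c(k)=0$ for $k\ge n_c$.*

*Proof.* Along a silent trajectory the read components of $\eta$ vanish. The remaining components $\eta_2$ satisfy

$$
\xi(t+1)=A_c\xi(t)+B_2\eta_2(t),\qquad C_2\xi(t)+D_2\eta_2(t)=0 .
$$

Thus $(I_0)$ means $\ker D_2\subseteq\ker B_2$.

If $j<n_y-i$, appending the rows of $B_2$ to $D_2$ generically increases the rank, so $(I_0)$ fails. If $j=n_y-i$, then $D_2$ is generically invertible, and $Z=A_c-B_2D_2^{-1}C_2$.

If $j>n_y-i$, then $D_2$ is generically injective, so $(I_0)$ holds. Consider the map from $(\xi(0),\eta_2(0),\dots,\eta_2(n_c-1))$ to the first $n_c$ values of $C_2\xi+D_2\eta_2$. It is injective when $D_2=[I\ \ 0]^T$ and $C_2$ vanishes except for a last row $h^T$ with $(h^T,A_c)$ observable. It is therefore generically injective, and then $\mathcal V=\{0\}$.

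There are finitely many selections, and Corollary 1 completes the proof. ∎

Strictly proper controllers are not generic in this sense. For $D_c=0$, condition $(I_0)$ says that every sensor with a nonzero column in $B_c$ is read. Protecting one such sensor prevents perfect undelayed estimation.

### 4.2 An unstable controller as defence

An unstable controller defeats an attacker who reads only the sensors. By Proposition 1, one additional actuator signal generically removes this protection. If the tap may combine signals, we can treat every controller.

**Proposition 2.** *Let $r=\operatorname{rank}B_c$. The least number $\ell$ of channels for which some tap makes Problem 1 solvable is $r$ if*

$$
\rho(A_c+B_c\Theta C_c)\le1\quad\text{for some real matrix }\Theta, \tag{10}
$$

*and $r+1$ otherwise. With $r+1$ channels, some tap gives $\Sigma_c(k)=0$ for all $k\ge n_c$.*

*Proof.* Condition $(I_0)$ requires $\operatorname{rank}N\ge r$, so $\ell\ge r$. If $\ell=r$ and $(I_0)$ holds, then $N$ is onto and $\ker N=\ker B_c$. Hence $\mathcal V=\mathbb R^{n_c}$ and $Z=A_c-B_cN^+M_uC_c$. Solvability then implies (10).

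Conversely, take an $r\times n_y$ matrix $N_0$ with $\ker N_0=\ker B_c$. For any $\Theta$, the tap

$$
s=N_0\big(y-\Theta(u-D_cy)\big)=N_0(y-\Theta C_cx_c)
$$

satisfies $(I_0)$ and has $Z=A_c+B_c\Theta C_c$. So (10) is sufficient for $\ell=r$.

For a controllable and observable triple, $A_c+B_c\Theta C_c$ has distinct eigenvalues for almost every $\Theta$ (Davison and Wang, 1973). Fix such a $\Theta$. Output feedback preserves observability, so $C_c$ annihilates none of the eigenvectors. Choose a real $h$ such that $h^TC_c$ annihilates none of them either. Adding the channel $h^T(u-D_cy)=h^TC_cx_c$ to the tap above gives $\mathcal V=\{0\}$. ∎

With strict inequality, (10) asks whether the controller itself can be stabilized by static output feedback. The general form of that problem is NP-hard (Ahmadi et al., 2026).

## 5 Example

Take a scalar plant with $A=a$, $B=b$, $C=1$ and noise variances $\sigma_w^2,\sigma_v^2>0$. Let it be stabilized by the PI controller

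$$
x_c(k+1)=x_c(k)+y(k),\qquad u(k)=-k_Ix_c(k)-k_Py(k).
$$

If the sensor is read, then $Z=1$. The constraints in (7), with $\theta=1$, reduce to $\sigma_we_1+(1-a)\sigma_ve_2=bk_I$. Theorem 2 gives

$$
k\,\Sigma_c(k)\to\frac{\sigma_w^2+(1-a)^2\sigma_v^2}{b^2k_I^2}.
$$

The asymptotic error in the integral term $k_Ix_c$ is thus independent of the tuning. By Theorem 3, it is attained without knowledge of $a$, $b$, $\sigma_w$ or $\sigma_v$.

The case $a=0$, $b=k_I=k_P=1$ can be checked directly. Here $x_c(k+1)=w(k-1)+v(k)$ is white, and the data reveal $x_c(0),\dots,x_c(k)$ up to a common shift. Hence $\Sigma_c(k)=(\sigma_w^2+\sigma_v^2)/(k+1)$.

If only the actuator is read and $k_P\ne0$, then $Z=1-k_I/k_P$. For $0<k_I/k_P<2$ the error decays at least exponentially, so the actuator discloses the state much faster than the sensor.

## 6 Conclusion and future work

For the loops in Assumption 1, the possibility of perfect estimation depends only on the controller, the tap and the delay. We determined the optimal convergence rate whenever perfect estimation is possible, with the exact constant in the marginal case. The attacker can do without the plant model at a vanishing relative cost. If it reads all sensors of a left-invertible plant, it can do without the controller model instead.

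Several questions remain. Theorem 4 gives no rate and does not cover general taps. The channel counts concern undelayed estimation, and the logarithmic factor in Theorem 3 has not been optimized.
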